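# A COUNTABLE KLEE–SAINT RAYMOND THEOREM FOR QUASICONVEX INTEGRALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a coercive quasiconvex integrand of $p$-growth, $1<p<\infty$. We prove that $\int_\Omega W(\nabla u)$ is convex on a Dirichlet class if and only if the minimizers of each of its linear perturbations form a countable union of convex sets. If it is not convex, a dense set of loads in $W^{-1,p'}$ produces a continuum of global minimizers, and smooth compactly supported loads produce arbitrarily many. The same multiplicity holds for weakly lower semicontinuous energies of compressible and incompressible elasticity, under coercivity and a multiplicative growth condition. Both results come from an abstract theorem on functions whose nonconvexity is detected, uniformly, by small inf-convolutions.

**Key words.** convexity, multiplicity of global minimizers, inf-convolution, quasiconvexity, nonlinear elasticity

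**AMS subject classifications.** 26B25, 49J45, 52A41, 74B20

## 1. Introduction.

No linear perturbation of the double well $t\mapsto(t^2-1)^2$ has more than two minimizers. That some perturbation must have two is an instance of a general principle.

**THEOREM 1** (see [18, Theorem 10] and [7, Corollary 11]). *Let $f$ be a proper function on a Banach space $X$, and assume that the sublevel sets of $f-y$ are weakly compact for every $y\in X^*$. If $f$ is not convex, then each convex dense subset of $X^*$ contains a point $y$ for which $\operatorname{argmin}(f-y)$ is not convex.*

This theorem of Saint Raymond is the functional form of Klee's theorem on weakly closed Chebyshev sets [12]. Correa, Hantoute, and Pérez-Aros [7] extended it to locally convex spaces. Tsar'kov [20] and Ricceri [17] used results of this type to find forcing terms for which a variational problem has two global minimizers. Weak closedness cannot be omitted, as shown by the nonconvex Chebyshev sets recently constructed by Bardamov and Skvortsov [5].

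For general functions the number two is optimal. We show that for the multiple integrals of the calculus of variations it can be replaced by the cardinality of the continuum. Let $\Omega\subset\mathbb R^n$ be nonempty, bounded, and open, let $1<p<\infty$ and $u_0\in W^{1,p}(\Omega;\mathbb R^m)$, and consider

$$f(u):=\int_\Omega W(\nabla u_0+\nabla u)\,dz,\qquad u\in X:=W^{1,p}_0(\Omega;\mathbb R^m).\tag{1}$$

Suppose that $W$ is continuous and quasiconvex, and that for some $c_0,c_1>0$

$$c_0|F|^p-c_1\le W(F)\le c_1(1+|F|^p)\quad\forall F\in\mathbb R^{m\times n}.\tag{2}$$

Our main result, Theorem 13, says that either $f$ is convex or both of the following hold.

- For a dense set of loads $y\in X^*$, the set $\operatorname{argmin}(f-y)$ is not a countable union of convex sets. In particular, it contains a Cantor set.
- For every $k$, the loads $y\in C_c^\infty(\Omega;\mathbb R^m)$ with more than $k$ global minimizers are dense in $X^*$.

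Corollary 15 gives a version without any semicontinuity assumption, in which all linear boundary data are tested. Theorem 16 shows that both statements hold for a class of elastic energies with the constraint $\det>0$ or $\det=1$, on every bounded domain and for all boundary data of finite energy.

The examples of nonuniqueness in such Dirichlet problems that we know of rely on special integrands or data; see Spadaro [19], Grabovsky and Truskinovsky [10], and, for equilibria, [22]. For uniqueness results see [3], [13]. Our theorems require the freedom to choose the load, and say nothing about the unloaded problem. Dense sets of parameters with many solutions are known in two other settings: nearest points in Baire-typical compact sets [8], and equilibrium states of lattice systems [11], where the variational problem is convex.

Our starting point is the identity $\sigma_C\Box f=\sigma_C\Box f^{**}$, which is derived in [7, Proposition 7] from the convexity of the argmin sets. We study functions for which it fails with $C$ arbitrarily small, simultaneously for any prescribed compact finite-dimensional family of translates of $C$. For such functions, any group of minimizers that is present on a topologically unavoidable set of perturbations splits on a smaller unavoidable set. Iteration gives the abstract result, Theorem 8.

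## 2. Notation and preliminary results.

Throughout, $Y$ is a real Banach space with closed unit ball $B_Y$, and $X$ is a linear subspace of $Y^*$ that separates the points of $Y$. The main case is that of a normed space $X$ and $Y=X^*$. We use the norm topology on $Y$ and, unless otherwise stated, the weak topology $w(X,Y)$ on $X$.

For $f:X\to\mathbb R\cup\{+\infty\}$ we write $\operatorname{dom}f$, $\operatorname{epi}f$, $f^*$, and $f^{**}$ for the domain, epigraph, conjugate, and biconjugate. A function is *inf-compact* when its sublevel sets are compact; it is then lower semicontinuous (lsc). The symbols $I_A$, $\sigma_C$, and $\Box$ stand for the indicator function, the support function, and the inf-convolution. Thus

$$(\sigma_{y+C}\Box f)(a)=\inf_{x\in X}\{f(x)+\langle y,a-x\rangle+\sigma_C(a-x)\}.$$

In this section and the next we assume the following.

**(A)** *The function $f$ is proper and weakly lsc, $G\subset Y$ is nonempty and open, and $f-y$ is inf-compact for every $y\in G$.*

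Then $f^*$ is lsc, convex, and finite on $G$, so it is locally Lipschitz there. For $y\in G$ and $(x,r)\in X\times\mathbb R$ we put

$$\Delta_y(x,r):=r-\langle y,x\rangle+f^*(y),\qquad \Delta_y(x):=f(x)-\langle y,x\rangle+f^*(y),$$

$$M(y):=\operatorname{argmin}(f-y),\qquad \widehat M(y):=\{(x,f(x)):x\in M(y)\}.$$

The affine function $\Delta_y$ is nonnegative on $\operatorname{epi}f$, and its zero set in $\operatorname{epi}f$ is the nonempty compact set $\widehat M(y)$. For $A\subset\operatorname{epi}f$ let

$$Z(A):=\{y\in G:\widehat M(y)\cap A\ne\emptyset\}.$$

A *test set* is a nonempty compact subset of $G$ that lies in a finite-dimensional subspace.

**Definition 2.** *The function $f$ is finely nonconvex on $G$ if for every test set $Q$ and every $\varepsilon>0$ there are $a\in X$ and a convex set $C$, with $0\in C\subset\varepsilon B_Y$, such that*

$$(\sigma_{y+C}\Box f)(a)>(\sigma_{y+C}\Box f^{**})(a)\quad\forall y\in Q.\tag{3}$$

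**LEMMA 3.**

(a) *For every compact $Q\subset G$ there are $\varepsilon>0$ and a compact norm-bounded set $\mathcal K\subset X\times\mathbb R$ such that $Q+\varepsilon B_Y\subset G$ and $\widehat M(y)\subset\mathcal K$ for all $y\in Q+\varepsilon B_Y$.*

(b) *If $A\subset\operatorname{epi}f$ is closed, then $Z(A)$ is relatively closed in $G$.*

*Proof.* (a) Let $f^*$ be $R$-Lipschitz on an open ball $V\subset G$ centered at $y_0$. If $y\in V$ and $x\in M(y)$, then $x\in\partial f^*(y)$, so $\|x\|\le R$. Hence $f(x)=\langle y,x\rangle-f^*(y)$ and $f(x)-\langle y_0,x\rangle$ are bounded, uniformly in such $x$ and $y$. Since $f-y_0$ is inf-compact, the sets $\widehat M(y)$, $y\in V$, lie in one compact norm-bounded set. Now cover $Q$ by finitely many such balls.

(b) Let $y_j\to y\in G$ and $(x_j,r_j)\in\widehat M(y_j)\cap A$. By (a), this sequence is norm-bounded and has a cluster point in $A$. As $\Delta_y(x_j,r_j)\to0$, that point belongs to $\widehat M(y)$. ∎

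Next we reduce (3) to finitely many functionals. The limit argument is a special case of [7, Lemma 4].

**LEMMA 4.** *Let $f$ be finely nonconvex on $G$, let $Q$ be a test set, and let $\varepsilon>0$ satisfy $Q+\varepsilon B_Y\subset G$. Then there are $a\in X$, $c_1,\dots,c_l\in\varepsilon B_Y$, and $\kappa>0$ such that*

$$\Delta_{y+c}(x,r)+\max_{i\le l}\langle c_i-c,a-x\rangle\ge\kappa\tag{4}$$

*for all $y\in Q$, $c\in\operatorname{co}\{c_1,\dots,c_l\}$, and $(x,r)\in\operatorname{epi}f$.*

*Proof.* Take $a$ and $C$ as in Definition 2. For finite sets $F$ with $0\in F\subset C$, define

$$\alpha_F(y):=(\sigma_{y+F}\Box f)(a),\qquad\beta(y):=(\sigma_{y+C}\Box f^{**})(a).$$

These functions are concave, upper semicontinuous, and finite on $G$, hence continuous on $G$.

Fix $y\in Q$. The sets

$$\{x\in X:f(x)+\langle y,a-x\rangle+\sigma_F(a-x)\le\beta(y)\}$$

are compact and decrease as $F$ increases. By (3) their intersection is empty. So one of them is empty, and for that $F$ inf-compactness gives $\alpha_F(y)>\beta(y)$. By compactness of $Q$, there are a single $F=\{c_1,\dots,c_l\}$ and $\kappa>0$ with $\alpha_F\ge\beta+\kappa$ on $Q$.

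For $c\in C$, Fenchel's inequality gives $\beta(y)\ge\langle y+c,a\rangle-f^*(y+c)$. Thus, for $(x,r)\in\operatorname{epi}f$,

$$r+\langle y,a-x\rangle+\max_i\langle c_i,a-x\rangle\ge\kappa+\langle y+c,a\rangle-f^*(y+c),$$

which is (4). ∎

The following notion is a variant of the $Z$-sets of infinite-dimensional topology [21]. We allow the displacement that avoids the set to depend on the solution of a fixed-point problem.

**Definition 5.** *A set $Z\subset G$, closed in $Y$, is avoidable if for every test set $Q$ and every $\varepsilon>0$ there are a nonempty compact convex subset $T$ of a Euclidean space and continuous maps*

$$\Phi:Q\times T\to T,\qquad\eta:Q\times T\to\varepsilon B_Y,$$

*such that $\eta$ takes its values in a finite-dimensional subspace and*

$$\Phi(y,t)=t\ \Longrightarrow\ y+\eta(y,t)\notin Z.$$

*We then say that $(T,\Phi,\eta)$ avoids $Z$ for $(Q,\varepsilon)$. A set $Z\subset G$, closed in $Y$, that is not avoidable is called unavoidable.*

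The empty set is avoidable, and so is every closed subset of an avoidable set.

**LEMMA 6.**

(a) *Every closed ball of positive radius contained in $G$ is unavoidable.*

(b) *A finite union of avoidable sets is avoidable.*

(c) *An unavoidable set has unavoidable subsets of arbitrarily small diameter.*

(d) *An unavoidable set meets every convex set $D$ with $G\subset\overline D$.*

*Proof.* (a) Let $Q$ consist of the center $y$, and let $\varepsilon$ be the radius. By Brouwer's theorem $\Phi(y,\cdot)$ has a fixed point $t$, and $y+\eta(y,t)$ lies in the ball.

(b) Let $Z$ and $Z'$ be avoidable, and let $Q$ and $\varepsilon$ be given. We may assume that $Q+\varepsilon B_Y\subset G$. Let $(T,\Phi,\eta)$ avoid $Z$ for $(Q,\varepsilon/2)$. The compact set $S:=\{y+\eta(y,t):\Phi(y,t)=t\}$ misses $Z$, and hence so does $S+\varepsilon'B_Y$ for some $\varepsilon'\in(0,\varepsilon/2]$. The set $Q':=\{y+\eta(y,t):(y,t)\in Q\times T\}$ is a test set. Let $(T',\Phi',\eta')$ avoid $Z'$ for $(Q',\varepsilon')$. With $y':=y+\eta(y,t)$, the maps

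$$(y,t,t')\mapsto(\Phi(y,t),\Phi'(y',t')),\qquad(y,t,t')\mapsto\eta(y,t)+\eta'(y',t')$$

avoid $Z\cup Z'$ for $(Q,\varepsilon)$.

(c) Suppose that no triple avoids $Z$ for $(Q,\varepsilon)$, and let $0<\delta\le\varepsilon$. A triple avoiding $Z\cap(Q+\delta B_Y)$ for $(Q,\delta)$ would avoid $Z$, so this intersection is unavoidable. It is covered by finitely many closed balls of radius $2\delta$, and we conclude by (b).

(d) Suppose that $Z\cap D=\emptyset$. Given $Q$ and $\varepsilon$, cover $Q$ by finitely many open balls of radius $\varepsilon$ with centers $d_j\in D$, and take a subordinate partition of unity $(\chi_j)$ on $Q$. Let $T$ be a point and $\eta(y):=\sum_j\chi_j(y)d_j-y$. Then $y+\eta(y)\in D$, so $Z$ is avoidable. ∎

## 3. Splitting the set of minimizers.

We call a nonempty finite family of nonempty closed subsets of $\operatorname{epi}f$ *incompatible* if no convex subset of $\operatorname{epi}f$ meets all its members. The key step is the following.

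**PROPOSITION 7.** *Let $f$ be finely nonconvex on $G$, let $A\subset\operatorname{epi}f$ be closed, and let $Z\subset Z(A)$ be unavoidable. Then there is an incompatible family $(A_j)_{j\in J}$ of subsets of $A$ such that $Z\cap\bigcap_{j\in J}Z(A_j)$ is unavoidable.*

*Proof.* All such intersections are closed, by Lemma 3(b). We assume that they are all avoidable and prove that $Z$ is avoidable.

Fix a test set $Q$. By Lemma 3(a), for every sufficiently small $\varepsilon>0$ we have $V:=Q+2\varepsilon B_Y\subset G$, and the sets $\widehat M(y)$, $y\in V$, lie in a compact set $\mathcal K$ on which $\|x\|\le R$. It suffices to avoid $Z$ for $(Q,2\varepsilon)$. We may assume that $A\cap\mathcal K\neq\emptyset$, since otherwise $Z\cap V=\emptyset$. For $y,y'\in V$ and $x\in M(y)$ we have $f^*(y)-f^*(y')\le\langle y-y',x\rangle$. Therefore

$$|\Delta_y-\Delta_{y'}|\le2R\|y-y'\|\ \text{ on }\mathcal K\quad\forall y,y'\in V.\tag{5}$$

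Take $a,c_1,\dots,c_l,\kappa$ from Lemma 4, and put $P:=\operatorname{co}\{c_1,\dots,c_l\}$ and $\delta:=\kappa/4$.

*Step 1. A finite cover.* Consider the affine functions

$$\Delta_{y+c}\quad\text{and}\quad(x,r)\mapsto\langle c_i-c,x\rangle\qquad(y\in Q,\ c\in P,\ i\le l).\tag{6}$$

Their linear parts form a bounded subset of a finite-dimensional space of continuous linear forms. So $A\cap\mathcal K$ is the union of nonempty compact sets $A_1,\dots,A_N$ on each of which every function in (6) has oscillation at most $\delta$. Fix $(x_j,r_j)\in A_j$, and put $Z_j:=Z\cap Z(A_j)$. These sets cover $Z\cap V$.

Call $J\subset\{1,\dots,N\}$ incompatible if $(A_j)_{j\in J}$ is. By our assumption and Lemma 6(b), the set

$$Z':=\bigcup_{J\text{ incompatible}}\ \bigcap_{j\in J}Z_j$$

is avoidable. Choose $\varepsilon'\in(0,\varepsilon]$ with $4R\varepsilon'\le\delta$, and let $(T,\Phi,\eta)$ avoid $Z'$ for $(Q+P,\varepsilon')$. Then

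$$S:=\{y'+\eta(y',t):y'\in Q+P,\ \Phi(y',t)=t\}$$

is a compact subset of $V\setminus Z'$.

*Step 2. An approximate selection.* Put $S_j:=S\cap Z_j$, with the convention $\operatorname{dist}(\cdot,\emptyset)=+\infty$. If $J$ is incompatible, then $\bigcap_{j\in J}S_j=\emptyset$, so $\max_{j\in J}\operatorname{dist}(\cdot,S_j)$ has a positive lower bound on $S$. Hence there is $\rho\in(0,\varepsilon']$ such that

$$J(s):=\{j:\operatorname{dist}(s,S_j)<\rho\}\ \text{ is not incompatible for any }s\in S.\tag{7}$$

For $s\in Y$ define

$$\chi_j(s):=\max\Big\{0,1-\frac{\operatorname{dist}(s,S_j)}{\rho}\Big\},\qquad\lambda_j(s):=\frac{\chi_j(s)}{\max\{1,\sum_i\chi_i(s)\}},\qquad v(s):=\sum_j\lambda_j(s)x_j.$$

These maps are continuous. We have $\lambda_j(s)>0$ exactly when $j\in J(s)$, and $\sum_j\lambda_j(s)=1$ when $s\in S\cap Z$.

*Step 3. The fixed-point problem.* Let $\Sigma$ be the unit simplex of $\mathbb R^l$ and $\pi$ the Euclidean projection onto it. For $y\in Q$ and $(\mu,t)\in\Sigma\times T$, write

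$$c:=\sum_i\mu_ic_i,\qquad s:=y+c+\eta(y+c,t),$$

and define

$$\widetilde\Phi(y,\mu,t):=\Big(\pi\big(\mu+(\langle c_i,a-v(s)\rangle)_{i\le l}\big),\ \Phi(y+c,t)\Big),\qquad\widetilde\eta(y,\mu,t):=s-y.$$

Both maps are continuous, and $\widetilde\eta$ takes its values in a finite-dimensional part of $2\varepsilon B_Y$. We claim that they avoid $Z$.

Suppose that $\widetilde\Phi(y,\mu,t)=(\mu,t)$ and $s\in Z$. The second component of the equation gives $s\in S$. The first, by the variational characterization of $\pi$, gives

$$\langle c_i-c,a-v(s)\rangle\le0\quad\forall i\le l.\tag{8}$$

By (7), there are points $(x_j',r_j')\in A_j$, $j\in J(s)$, that lie in one convex subset of $\operatorname{epi}f$. Thus

$$(x,r):=\sum_{j\in J(s)}\lambda_j(s)(x_j',r_j')\in\operatorname{epi}f.$$

From (8) and the oscillation bound we get $\max_i\langle c_i-c,a-x\rangle\le\delta$.

For $j\in J(s)$, choose $s_j\in S_j$ with $\|s_j-s\|<\rho$, so that $\|s_j-(y+c)\|\le2\varepsilon'$. Since $s_j\in Z(A_j)$, the function $\Delta_{s_j}$ vanishes at some point of $A_j$. At that point $\Delta_{y+c}\le4R\varepsilon'\le\delta$ by (5). Hence $\Delta_{y+c}\le2\delta$ on all of $A_j$, and averaging yields $\Delta_{y+c}(x,r)\le2\delta$.

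The left-hand side of (4) is therefore at most $3\delta<\kappa$. This contradiction proves the claim. ∎

We can now prove the abstract theorem. Trees of nonconvex configurations were used to study countable unions of convex sets in [14].

**THEOREM 8.** *Assume* (A), *and let $f$ be finely nonconvex on $G$.*

(a) *The points $y\in G$ for which $\operatorname{argmin}(f-y)$ is not a countable union of convex sets are dense in $G$.*

(b) *Let $D$ be convex with $G\subset\overline D$, and let $k\ge1$. The points $y\in D\cap G$ for which $\operatorname{argmin}(f-y)$ is not a union of $k$ convex sets are dense in $G$.*

*Proof.* Let $Z_0\subset G$ be any closed ball of positive radius, and let $\mathcal A_0:=\{\operatorname{epi}f\}$. By Lemma 6(a), $Z_0$ is unavoidable. We construct unavoidable sets $Z_0\supset Z_1\supset\cdots$ and finite families $\mathcal A_i$ of closed subsets of $\operatorname{epi}f$ such that, for all $i\ge0$,

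- $Z_i\subset Z(A)$ for every $A\in\mathcal A_i$;
- every $A\in\mathcal A_i$ contains all the members of some incompatible subfamily of $\mathcal A_{i+1}$;
- $\operatorname{diam}Z_{i+1}\le2^{-i}$.

Given $Z_i$ and $\mathcal A_i$, apply Proposition 7 to the members of $\mathcal A_i$ in turn, each time replacing the current unavoidable set by the smaller one obtained. Let $\mathcal A_{i+1}$ be the union of the resulting families. Then use Lemma 6(c) to obtain $Z_{i+1}$.

Let $y\in G$, and let $C_1,C_2,\dots$ be convex subsets of $M(y)$. On $M(y)$ the function $f$ agrees with an affine function, so the sets $\widehat C_i:=\{(x,f(x)):x\in C_i\}$ are convex subsets of $\operatorname{epi}f$. Each of them misses some member of any incompatible family. We can therefore choose successively $A^i\in\mathcal A_i$ with

$$A^0\supset A^1\supset A^2\supset\cdots,\qquad A^i\cap\widehat C_i=\emptyset\quad(i\ge1).$$

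(a) By completeness of $Y$ there is $y\in\bigcap_iZ_i$. The compact sets $\widehat M(y)\cap A^i$ are nonempty and decreasing, and a common point belongs to no $\widehat C_i$. Hence $M(y)\ne\bigcup_iC_i$.

(b) By Lemma 6(d) there is $y\in D\cap Z_k$. A point of $\widehat M(y)\cap A^k$ belongs to none of $\widehat C_1,\dots,\widehat C_k$. ∎

To verify the hypothesis we use the following criterion.

**LEMMA 9.** *Let $X$ be normed and $Y=X^*$. Let $Q$ be a test set, $a\in X$, $\omega>0$, and let $q\le\varepsilon\|\cdot\|$ be a seminorm on $X$. Suppose that*

(i) *for every $y\in Q$ there is $x\in X$ with $f^{**}(x)-\langle y,x\rangle+f^*(y)+q(x-a)<\omega$;*

(ii) *$f^{**}(x)<f(x)$ whenever $x\in\operatorname{dom}f$ and $q(x-a)<\omega$.*

*Then* (3) *holds with $C:=\{c\in Y:c\le q\}\subset\varepsilon B_Y$.*

*Proof.* By the Hahn–Banach theorem, $\sigma_C=q$. Fix $y\in Q$, and let $\bar x$ minimize the inf-compact function $x\mapsto\Delta_y(x)+q(x-a)$. We must show that the infimum decreases strictly when $f$ is replaced by $f^{**}$. If $q(\bar x-a)\ge\omega$, this follows from (i), since $\Delta_y\ge0$. Otherwise it follows from (ii). ∎

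*Example 10.* Let $X=Y=\ell^2$ and $f:=\frac12\|\cdot\|^2+I_A$, where $A:=\{x:jx_j\in\mathbb Z\ \forall j\}$. Then $M(y)$ is the set of points of $A$ nearest to $y$.

For a test set $Q$, the numbers $b_j:=\max_{y\in Q}|y_j|$ are square summable. So, given $\varepsilon>0$, there is $j$ with $(b_j+1/j)^2<\varepsilon/j$. Take $q(x):=\varepsilon|x_j|$, $a:=e_j/(2j)$, and $\omega:=\varepsilon/(2j)$. Condition (ii) is vacuous. Replacing the $j$th coordinate of a point of $M(y)$ by $0$ and by $1/j$ gives two points at which $\Delta_y<\omega$, and their midpoint satisfies (i). Thus $f$ is finely nonconvex on $Y$.

Here $M(y)$ is a product of sets with at most two points, and it is finite when $y$ has finite support. So Theorem 8(a) cannot provide a nontrivial connected set of minimizers, and Theorem 8(b) cannot provide infinitely many.

*Remark 11.* When $Y$ is separable, Mazur's theorem [16] and the inclusion $M(y)\subset\partial f^*(y)$ show that $M(y)$ is a singleton for a residual set of $y\in G$. The dense set in Theorem 8(a) is then meager.

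## 4. The characterization of convexity.

From now on $f$ is given by (1). The space $X=W_0^{1,p}(\Omega;\mathbb R^m)$ has the norm $\|\nabla u\|_{L^p}$, and $G=Y=X^*$. Recall that a continuous $W$ is *quasiconvex* if $\int_\Omega W(F+\nabla\varphi)\ge|\Omega|W(F)$ for all matrices $F$ and all $\varphi\in C_c^\infty(\Omega;\mathbb R^m)$.

If $f$ is proper and sequentially weakly lsc, and the lower bound in (2) holds, then (A) follows from reflexivity and the Eberlein–Šmulian theorem. This is the case when $W$ is quasiconvex and satisfies (2); see [1].

We shall modify minimizers on a periodic array of small balls. Fix an open cube $\Omega_0\subset\Omega$ of side $d$. For $0<\theta<(d/2)^n$ and $N\ge1$, divide $\Omega_0$ into $N^n$ congruent cubes with centers $z_k$. For $0<\tau\le1$ put

$$\rho:=\theta^{1/n}/N,\qquad B_k^\tau:=B(z_k,\tau\rho),\qquad E^\tau:=\bigcup_kB_k^\tau.$$

We omit $\tau$ when it equals $1$. The balls $B_k$ are disjoint, $N^n\rho^n=\theta$, and $|E^\tau|=|B(0,\tau)|\theta$. By periodicity,

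$$\lim_{N\to\infty}\int_E\psi=\theta\,\frac{|B(0,1)|}{|\Omega_0|}\int_{\Omega_0}\psi\quad\forall\psi\in L^1(\Omega).\tag{9}$$

We also fix $\zeta\in C_c^\infty(B(0,1))$ with $\zeta=1$ on $B(0,1/2)$, and set $\zeta_k(z):=\zeta((z-z_k)/\rho)$.

Let $Q$ be a test set. By Lemma 3(a), both $\|u\|$ and $f(u)$ are bounded on $M(Q):=\bigcup_{y\in Q}M(y)$. By compactness, for each $\theta$ there is a finite set $\mathcal U_\theta\subset M(Q)$ such that every $y\in Q$ satisfies $\Delta_y(u)<\theta$ for some $u\in\mathcal U_\theta$. Suppose that $u\in\mathcal U_\theta$ and

$$u^N\rightharpoonup u,\qquad\limsup_{N\to\infty}f(u^N)\le f(u)+K\theta.\tag{10}$$

Weak convergence of a sequence is uniform on the compact set $Q$. Hence, for all large $N$,

$$y\in Q,\ \Delta_y(u)<\theta\ \Longrightarrow\ \Delta_y(u^N)<(K+2)\theta.\tag{11}$$

In both constructions below, $K$ will not depend on $\theta$.

**PROPOSITION 12.** *Let $W$ be continuous and quasiconvex, and assume* (2). *If $f$ is not convex, then it is finely nonconvex on $X^*$.*

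*Proof.* *Step 1. A pattern of nonconvexity.* Since $f$ is norm-continuous, there are $u\in X$ and $v\in C_c^\infty(\Omega;\mathbb R^m)$ with $f(u+v)+f(u-v)<2f(u)$. Let $w$ be the product of $u_0+u$ and a function in $C_c^\infty(\Omega)$ equal to $1$ near the support of $v$. Extend $v$ and $w$ by zero and rescale them, preserving the values of their gradients, so that both are supported in $B(0,1/2)$. The functional

$$\Gamma(H):=\int_{B(0,1/2)}\big[W(H+\nabla v)+W(H-\nabla v)-2W(H)\big]$$

is continuous on $L^p(B(0,1/2);\mathbb R^{m\times n})$, and $\Gamma(\nabla w)<0$. So there is $\delta>0$ such that

$$\int_{B(0,1/2)}|H-\nabla w|^p<\delta^p\ \Longrightarrow\ \Gamma(H)<0.\tag{12}$$

Put $w_k(z):=\rho\,w((z-z_k)/\rho)$, define $v_k$ in the same way, and let

$$a:=\sum_k\zeta_k(w_k-u_0)\in X.$$

Thus $u_0+a=w_k$ on $B_k^{1/2}$.

*Step 2. The cost of inserting the pattern.* Fix a test set $Q$ and $\varepsilon>0$. For $u\in M(Q)$ write $U:=u_0+u$, let $m_k$ be the mean of $U$ on $B_k$, and define

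$$u^N:=u+\sum_k\zeta_k(w_k+m_k-U).$$

Then $\nabla u^N=\nabla a$ on $E^{1/2}$, and $u^N=u$ outside $E$. Poincaré's inequality on each $B_k$ gives

$$\int_\Omega|\nabla(u^N-u)|^p\le c\int_E(1+|\nabla U|^p),\qquad\|u^N-u\|_{L^p}\le c\rho\,\|\nabla(u^N-u)\|_{L^p},$$

with $c$ independent of $u$, $\theta$, and $N$. By (2) and (9), we obtain (10) with a constant $K>0$ independent of $\theta$ and of $u\in M(Q)$.

*Step 3. Conclusion.* Put

$$\omega:=(K+2)\theta,\qquad q(u):=\frac{K+2}{\delta}\,\theta^{1-1/p}\,\|\nabla u\|_{L^p(E^{1/2})}.$$

First choose $\theta$ so small that $(K+2)\theta^{1-1/p}\le\varepsilon\delta$. Then choose $N$ so large that (11) holds for every $u\in\mathcal U_\theta$. Since $q(u^N-a)=0$ and $f^{**}\le f$, condition (i) of Lemma 9 holds.

Now let $u\in X$ satisfy $q(u-a)<\omega$. Then $\int_{E^{1/2}}|\nabla u-\nabla a|^p<\delta^pN^n\rho^n$. So, for some $k$, the field $H(z):=\nabla(u_0+u)(z_k+\rho z)$ satisfies the hypothesis of (12). Consequently,

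$$2f^{**}(u)\le f(u+v_k)+f(u-v_k)=2f(u)+\rho^n\Gamma(H)<2f(u).$$

This is condition (ii), and Lemma 9 applies. ∎

The announced characterization follows.

**THEOREM 13.** *Let $W$ be continuous and quasiconvex, assume* (2), *and let $f$ be given by* (1). *The following are equivalent.*

(a) *The functional $f$ is convex.*

(b) *For every $y$ in some nonempty open subset of $X^*$, the set $\operatorname{argmin}(f-y)$ is a countable union of convex sets.*

(c) *There are $k\ge1$, a nonempty open set $V\subset X^*$, and a convex dense set $D\subset X^*$ such that $\operatorname{argmin}(f-y)$ is a union of $k$ convex sets for every $y\in D\cap V$.*

*If $f$ is not convex, then the loads whose set of minimizers contains a Cantor set are dense in $X^*$. So are, for each $k$, the loads in $C_c^\infty(\Omega;\mathbb R^m)$ with more than $k$ minimizers.*

*Proof.* Clearly (a) implies (b) and (c). If (a) fails, then (b) and (c) fail by Proposition 12 and Theorem 8. An uncountable norm-closed subset of the separable Banach space $X$ contains a Cantor set. The last assertion follows by taking $D=C_c^\infty(\Omega;\mathbb R^m)$. ∎

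Convexity of $f$, called *integral convexity* in [6], is strictly weaker than convexity of $W$. It is strictly stronger than quasiconvexity, as the next example recalls.

*Example 14.* Let $\Omega$ be the unit disc, $m=2$, $p=4$, $u_0(z)=z$, and

$$W(F):=\nu|F|^4+(\det F-1)^2.$$

For $\nu>0$ this integrand is polyconvex, hence quasiconvex, and satisfies (2). Let $\varphi$ rotate each circle $|z|=t$ by an angle depending smoothly on $t$, equal to $\pi$ near $t=0$ and to $0$ near $t=1$. Both $u_0$ and $\varphi$ have Jacobian $1$, whereas their mean vanishes near the origin. So $f$ violates the midpoint inequality when $\nu=0$, and therefore also when $\nu>0$ is small.

If all linear boundary data are tested, no semicontinuity has to be assumed. This contrasts with the abstract situation [5]. The proof uses the classical device of filling a domain with rescaled copies of a test function; see [4].

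**COROLLARY 15.** *Let $W$ be continuous, assume* (2), *and let $|\partial\Omega|=0$. Then $f$ is convex for every $u_0$ if and only if, for every linear $u_0$ and every $y\in X^*$, the set $\operatorname{argmin}(f-y)$ is nonempty and is a countable union of convex sets.*

*Proof.* Necessity follows from the direct method. For sufficiency it is enough to show that $W$ is quasiconvex. Indeed, Theorem 13 then makes $f$ convex for $u_0=0$. Nonconvexity for another $u_0$ would produce the functions $w,v$ of Step 1 above, and rescaling them into $\Omega$ would give a contradiction.

Suppose that quasiconvexity fails at $F$. Take $u_0(z)=Fz$, and add a constant to $W$ so that $W(F)=0$. Let $\varphi$ minimize $f$; then $\mu:=f(\varphi)<0$.

Up to a null set, partition $\Omega$ into nonempty open sets $\Omega_1,\Omega_2,\dots$. For each $i$ and $j$, use Vitali's theorem to fill almost all of $\Omega_i$ with disjoint homothetic copies of $\Omega$ of ratio at most $1/j$. Let $\varphi_{i,j}\in W_0^{1,p}(\Omega_i;\mathbb R^m)$ be made of the corresponding rescaled copies of $\varphi$. Then

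$$f(\varphi_{i,j})=\frac{|\Omega_i|}{|\Omega|}\mu,\qquad\|\varphi_{i,j}\|^p=\frac{|\Omega_i|}{|\Omega|}\|\varphi\|^p,\qquad\varphi_{i,j}\rightharpoonup0\ \text{ as }j\to\infty.$$

Write $\operatorname{argmin}f=\bigcup_iC_i$ with $C_i$ convex. Since $\operatorname{argmin}f$ is bounded and norm-closed, we may take each $C_i$ norm-closed, and hence weakly compact.

For each $i$ there is $j(i)$ such that no element of $C_i$ agrees with $\varphi_{i,j(i)}$ on $\Omega_i$. Otherwise a weak limit would give $u\in C_i$ vanishing on $\Omega_i$, and then $f(u+\varphi_{i,1})<f(u)$, which is impossible. But now $\sum_i\varphi_{i,j(i)}$ minimizes $f$ and belongs to no $C_i$, a contradiction. ∎

Finally we consider nonlinear elasticity, where the upper bound in (2) fails. Let $m=n\ge2$, and let $W:\mathbb R^{n\times n}\to[0,+\infty]$ be lsc and satisfy the following conditions.

**(E1)** $W(F)\ge c_0|F|^p-c_1$ for all $F$, and $W(F)=+\infty$ if $\det F\le0$.

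**(E2)** For every bounded set $\mathcal B\subset SL(n)$ there is $c$ such that $W(FA)\le c(1+W(F))$ for all $F$ and all $A\in\mathcal B$.

Multiplicative conditions of this kind are discussed in [3]. Both hold for

$$W(F)=\alpha|F|^p+\beta|\operatorname{cof}F|^s+h(\det F),\tag{13}$$

where $\alpha>0$, $\beta\ge0$, $s\ge1$, and $h:\mathbb R\to[0,+\infty]$ is convex, lsc, and infinite on $(-\infty,0]$. The choice $h=I_{\{1\}}$ describes incompressible materials. For (13), the functional $f$ is sequentially weakly lsc, for instance, when $p\ge n$; see [2] and, for $p=n$, [15].

**THEOREM 16.** *Let $m=n\ge2$, and let $W\ge0$ be lsc and satisfy* (E1) *and* (E2). *Suppose that the functional* (1) *is proper and sequentially weakly lsc. Then it is finely nonconvex on $X^*$, so both conclusions of Theorem 8 hold. In particular, the loads with a Cantor set of global minimizers are dense in $X^*$. So are, for each $k$, the body forces in $C_c^\infty(\Omega;\mathbb R^n)$ with more than $k$ global minimizers.*

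*Proof.* Put $F_*:=\operatorname{diag}(-1,1,\dots,1)$. If $|F-F_*|<1$, then the segment from $F_*$ to $F$ consists of invertible matrices. Hence

$$\det F>0\ \Longrightarrow\ |F-F_*|\ge1.\tag{14}$$

*Step 1. Two elementary facts.* First, every matrix $H$ with $\det H<0$ is the mean of two elements of $SL(n)$. To see this, write $H=R_1H_0R_2$ with $R_1,R_2\in SO(n)$ and $H_0=\operatorname{diag}(-s_1,s_2,\dots,s_n)$, $s_i>0$. Both matrices

$$R_1\big(H_0\pm t(e_1\otimes e_2-e_2\otimes e_1)\big)R_2$$

have determinant $(t^2-s_1s_2)s_3\cdots s_n$, which equals $1$ for a suitable $t$.

Second, every $A\in SL(n)$ agrees near the origin with a smooth volume-preserving diffeomorphism that is the identity outside a compact subset of $B(0,1)$. It suffices to check this for the shears $I+t\,e_i\otimes e_j$, $i\ne j$, which generate $SL(n)$. For these, take the time-$t$ flow of the divergence-free field $(\partial_jg)e_i-(\partial_ig)e_j$, where $g(z):=\frac12\zeta(z)(z\cdot e_j)^2$.

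*Step 2. Finitely many changes of variables.* Fix a test set $Q$ and $\varepsilon>0$. For $u\in M(Q)$ write $U:=u_0+u$. By the inequalities of Chebyshev and Hölder, there is $L$ such that

$$\int_{\{W(\nabla U)>L\}}|\nabla U-F_*|\le|\Omega_0|/8\quad\forall u\in M(Q).$$

The set $\{W\le L\}$ is a compact subset of $\{\det>0\}$. Apply the first fact to $F^{-1}F_*$ for each $F$ in this set. By compactness, there are finitely many pairs $A_j^\pm\in SL(n)$, among which we include $(I,I)$, such that the Lipschitz function

$$\psi(F):=\min_j\big|\tfrac12F(A_j^++A_j^-)-F_*\big|$$

is at most $1/8$ on $\{W\le L\}$. Since also $\psi(F)\le|F-F_*|$, we get

$$\int_{\Omega_0}\psi(\nabla U)\le|\Omega_0|/4\quad\forall u\in M(Q).\tag{15}$$

Let $\varphi_j^\pm$ be diffeomorphisms given by the second fact, and choose $\tau\in(0,1/2]$ such that all of them satisfy $\varphi_j^\pm(z)=A_j^\pm z$ on $B(0,\tau)$. None of these choices depends on $\theta$ or $N$.

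*Step 3. Two competitors.* Fix $u\in M(Q)$. Let $F_k$ be the mean of $\nabla U$ on the $k$th cube, and let $j(k)$ realize the minimum in $\psi(F_k)$. Define

$$\phi_N^\pm(z):=z_k+\rho\,\varphi_{j(k)}^\pm\big((z-z_k)/\rho\big)\quad\text{for }z\in B_k,$$

and $\phi_N^\pm(z):=z$ outside $E$. Put $u_\pm^N:=U\circ\phi_N^\pm-u_0\in X$ and $\bar u^N:=\frac12(u_+^N+u_-^N)$.

The maps $\phi_N^\pm$ preserve volume, map each $B_k$ onto itself, have uniformly bounded gradients, and converge uniformly to the identity. So $u_\pm^N$ is bounded in $X$ and converges to $u$ in $L^p$; hence $u_\pm^N\rightharpoonup u$. By the chain rule, (E2), and a change of variables,

$$f(u_\pm^N)\le f(u)+c\int_E(1+W(\nabla U)).$$

In view of (9), both sequences satisfy (10) with a constant $K>0$ independent of $\theta$ and of $u\in M(Q)$.

On $B_k^\tau$ we have $\nabla(U\circ\phi_N^\pm)=(\nabla U\circ\phi_N^\pm)A_{j(k)}^\pm$. Therefore

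$$\int_{E^\tau}|\nabla(u_0+\bar u^N)-F_*|\le\sum_k|B_k^\tau|\,\psi(F_k)+c\sum_k\int_{B_k}|\nabla U-F_k|.$$

As $N\to\infty$, the step functions with values $F_k$ converge to $\nabla U$ in $L^1(\Omega_0)$. So the second sum tends to zero, and by (15) the first has a limit not exceeding $|E^\tau|/4$. Recall that $|E^\tau|$ does not depend on $N$. Thus, for large $N$,

$$\int_{E^\tau}|\nabla(u_0+\bar u^N)-F_*|\le|E^\tau|/2.\tag{16}$$

*Step 4. Conclusion.* Put

$$a(z):=\sum_k\zeta_k(z)(F_*z-u_0(z)),\qquad\omega:=2(K+2)\theta,\qquad q(u):=\frac{\omega}{|E^\tau|}\int_{E^\tau}|\nabla u|.$$

Hölder's inequality gives $q\le\omega|E^\tau|^{-1/p}\|\cdot\|$, and this coefficient is a constant multiple of $\theta^{1-1/p}$. Choose $\theta$ so that it is at most $\varepsilon$. Then choose $N$ so that, for every $u\in\mathcal U_\theta$, we have (16), and (11) holds for both competitors.

Given $y\in Q$, take $u\in\mathcal U_\theta$ with $\Delta_y(u)<\theta$. Then

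$$f^{**}(\bar u^N)-\langle y,\bar u^N\rangle+f^*(y)\le\tfrac12\big(\Delta_y(u_+^N)+\Delta_y(u_-^N)\big)<\omega/2,$$

and $q(\bar u^N-a)\le\omega/2$ by (16). This is condition (i) of Lemma 9. By (E1) and (14), every $u\in\operatorname{dom}f$ satisfies $q(u-a)\ge\omega$, so condition (ii) is vacuous. Hence $f$ is finely nonconvex. The remaining assertions follow as in Theorem 13. ∎

We end by returning to Klee's setting of nearest points, with the $H^1$ projection onto area-preserving maps. Sufficient conditions for uniqueness in a problem of this kind are given in [9].

**COROLLARY 17.** *Let $\Omega\subset\mathbb R^2$ be nonempty, bounded, and open. Give $H_0^1(\Omega;\mathbb R^2)$ the norm $\|\nabla u\|_{L^2}$, and let*

$$\mathcal S:=\{u\in H_0^1(\Omega;\mathbb R^2):\det(I+\nabla u)=1\ \text{a.e.}\}.$$

*The points having a continuum of nearest points in $\mathcal S$ are dense in $H_0^1(\Omega;\mathbb R^2)$. So are, for each $k$, the points of $C_c^\infty(\Omega;\mathbb R^2)$ having more than $k$ nearest points.*

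*Proof.* Take $p=2$, $u_0(z)=z$, and $W(F)=\frac12|F|^2+I_{\{1\}}(\det F)$, which is of the form (13). Then $f=\frac12\|\cdot\|^2+|\Omega|+I_{\mathcal S}$. Under the Riesz identification of $X^*$ with $X$, the set $M(y)$ consists of the points of $\mathcal S$ nearest to $y$. Apply Theorem 16, and Theorem 8(b) with $D=C_c^\infty(\Omega;\mathbb R^2)$. ∎

## REFERENCES

[1] E. Acerbi and N. Fusco, *Semicontinuity problems in the calculus of variations*, Arch. Ration. Mech. Anal., 86 (1984), pp. 125–145.

[2] J. M. Ball, *Convexity conditions and existence theorems in nonlinear elasticity*, Arch. Ration. Mech. Anal., 63 (1977), pp. 337–403.

[3] J. M. Ball, *Some open problems in elasticity*, in Geometry, Mechanics, and Dynamics, Springer, New York, 2002, pp. 3–59.

[4] J. M. Ball and F. Murat, *$W^{1,p}$-quasiconvexity and variational problems for multiple integrals*, J. Funct. Anal., 58 (1984), pp. 225–253.

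[5] I. Bardamov and Y. Skvortsov, *Nonconvex Chebyshev sets in real Hilbert spaces*, preprint, arXiv:2612.13653, 2026.

[6] V. Bögelein, B. Dacorogna, F. Duzaar, P. Marcellini, and C. Scheven, *Integral convexity and parabolic systems*, SIAM J. Math. Anal., 52 (2020), pp. 1489–1525.

[7] R. Correa, A. Hantoute, and P. Pérez-Aros, *On the Klee–Saint Raymond's characterization of convexity*, SIAM J. Optim., 26 (2016), pp. 1312–1321.

[8] F. S. De Blasi and T. Zamfirescu, *Cardinality of the metric projection on typical compact sets in Hilbert spaces*, Math. Proc. Cambridge Philos. Soc., 126 (1999), pp. 37–44.

[9] W. Gangbo, M. Jacobs, and I. Kim, *Well-posedness and regularity for a polyconvex energy*, ESAIM Control Optim. Calc. Var., 29 (2023).

[10] Y. Grabovsky and L. Truskinovsky, *A class of nonlinear elasticity problems with no local but many global minimizers*, arXiv:2301.01870, 2023.

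[11] R. B. Israel, *Convexity in the Theory of Lattice Gases*, Princeton University Press, Princeton, NJ, 1979.

[12] V. Klee, *Convexity of Chebyshev sets*, Math. Ann., 142 (1961), pp. 292–304.

[13] R. J. Knops and C. A. Stuart, *Quasiconvexity and uniqueness of equilibrium solutions in nonlinear elasticity*, Arch. Ration. Mech. Anal., 86 (1984), pp. 233–249.

[14] M. Kojman, M. A. Perles, and S. Shelah, *Sets in a Euclidean space which are not a countable union of convex subsets*, Israel J. Math., 70 (1990), pp. 313–342.

[15] S. Müller, *Higher integrability of determinants and weak convergence in $L^1$*, J. Reine Angew. Math., 412 (1990), pp. 20–34.

[16] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

[17] B. Ricceri, *On a minimax theorem: an improvement, a new proof and an overview of its applications*, Minimax Theory Appl., 2 (2017), pp. 99–152.

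[18] J. Saint Raymond, *Characterizing convex functions by variational properties*, J. Nonlinear Convex Anal., 14 (2013), pp. 253–262.

[19] E. N. Spadaro, *Non-uniqueness of minimizers for strictly polyconvex functionals*, Arch. Ration. Mech. Anal., 193 (2009), pp. 659–678.

[20] I. G. Tsar'kov, *Nonunique solvability of certain differential equations and their connection with geometric approximation theory*, Math. Notes, 75 (2004), pp. 259–271.

[21] J. van Mill, *Infinite-Dimensional Topology: Prerequisites and Introduction*, North-Holland, Amsterdam, 1989.

[22] *Non-uniqueness of smooth equilibria for the pure displacement problem of strictly polyconvex elasticity on a ball*, preprint, arXiv:2612.37925, 2026.
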